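# Making clusterings fair by overlap: tight bounds, an algorithm and complexity results

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data set with three or more protected status variables may have no partition that spreads every protected group evenly over the clusters. Davidson, Bai, Tran and Ravi proposed improving fairness by letting an individual belong to several clusters. We ask how much overlap is needed to guarantee their notion of strong fairness. For $r$ binary protected variables, we show that $(\frac12+o(1))\,r\log_2 r$ memberships per individual always suffice, whatever the numbers of individuals and clusters. This bound is optimal, including the constant. We also determine the overlap needed, up to constant factors and for every number of clusters, when group counts may differ by any $d\le r^{1/2-\varepsilon}$. Finally, under a standard assumption on lattice problems, no polynomial time algorithm can guarantee differences of at most $r^{1/2-\varepsilon}$ using overlap polynomial in $r$, although differences of $O(\sqrt r)$ can be achieved efficiently by a partition.

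**Keywords** Clustering · Fairness · Overlapping clusters · Discrepancy · Coin weighing · Complexity

## 1 Introduction

When people are divided into committees, cohorts or market segments, we may want each protected group to be equally represented in every part. This is easy for one group, whose members can be dealt out in turn. It is harder when groups intersect, since placing one person then changes several counts at once.

**Motivation.** Davidson et al. (2023) call a clustering *strongly fair* for a binary protected status variable (PSV) if the numbers of protected individuals in any two clusters differ by at most one. With one PSV, a strongly fair partition always exists. The same holds for two: list the items with values $10$, $11$ and $01$ in that order and deal them out cyclically. With three PSVs there may be none, and then no amount of post-processing can produce one.

In Sect. 4 of their paper, those authors suggest letting each item belong to $s$ clusters, and note that their formulation for one PSV remains totally unimodular. They do not examine whether overlap restores feasibility for several PSVs. Putting everyone in every cluster is fair but useless. We therefore ask whether some number of memberships per person always suffices, however many people and clusters there are, and what the least such number is.

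**Measuring Overlap and Fairness.** Let $D$ be a data set with $r$ binary PSVs. The **profile** $v(t)\in\{0,1\}^r$ of an item $t$ lists its PSV values. For $A\subseteq D$, let $v(A)=\sum_{t\in A}v(t)$. Throughout, $k\ge2$, $\log$ has base 2, and $[B]=\{1,\dots,B\}$.

**Definition 1** A **$k$-cover** of $D$ is a list of subsets $C_1,\dots,C_k$, called clusters, whose union is $D$. Its **overlap** is the largest number of clusters containing one item. Its **gap** is $\max_{i,j}\|v(C_i)-v(C_j)\|_\infty$. It is **strongly fair** if its gap is at most 1.

For partitions, this is the definition of Davidson et al. applied to each PSV. We allow empty clusters. When $|D|\ge k$, one additional PSV held by everyone excludes them from strongly fair covers.

**Definition 2** For an integer $d\ge1$, let $\sigma(r,k,d)$ be the least $s$ such that every data set with $r$ PSVs has a $k$-cover of gap at most $d$ and overlap at most $s$. Let $\sigma(r,k)=\sigma(r,k,1)$.

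Clearly $\sigma(r,k,d)\le k$, and $\sigma$ is nondecreasing in $r$.

**Summary of Main Contributions.**

1. Requiring *exactly* $s$ memberships per item fails for every $s<k$, already with three PSVs (Proposition 1).
2. Allowing *at most* $s$ memberships succeeds, and we find the asymptotically exact threshold (Theorems 1 and 2):
$$\max_k\sigma(r,k)=\left(\tfrac12+o(1)\right)r\log r .$$
The number of items placed in several clusters can also be bounded independently of $|D|$.
3. For fixed $\varepsilon>0$, all $k$ and all $1\le d\le r^{1/2-\varepsilon}$, we show (Theorem 3) that
$$\sigma(r,k,d)=\Theta\!\left(\min\left\{k,\ \frac{r\log r}{d},\ \frac{r\log^2r}{d^2}\right\}\right).$$
4. An efficient algorithm guaranteeing gap $r^{1/2-\varepsilon}$ with overlap polynomial in $r$ would approximate a worst-case lattice problem within a polynomial factor (Theorem 4).

**Organization.** Section 2 covers earlier work and the case of exactly $s$ memberships. Sections 3 and 4 prove the upper and lower bounds for strong fairness. Section 5 treats larger gaps, Sect. 6 gives the hardness result, and Sect. 7 concludes. Two lemmas used in Sect. 5 are proved in Appendix A.

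## 2 Related work and background

### 2.1 Previous work on fairness, discrepancy and coin weighing

Chierichetti et al. (2017) formalized the balancing of protected groups across clusters. Bera et al. (2019) allow intersecting groups, with an additive violation that grows with the number of groups containing an item. Davidson et al. (2023) and Chakraborty et al. (2025) study how to modify a given clustering minimally. Apart from the suggestion discussed above, these works concern partitions.

For partitions, the best possible gap is known from discrepancy theory. Gap $O(\sqrt r)$ is achievable for every $k$ (Spencer 1985; Doerr and Srivastav 2003), even in polynomial time (Bansal 2010; Manurangsi and Suksompong 2022). Manurangsi and Meka (2026) showed that gap $\Omega(\sqrt r)$ can be necessary for every $k\ge2$. Our results give the overlap needed to go below this barrier.

In fair division, Goldberg et al. (2022) obtain exact balance by cutting a few items into fractions. Here an item counts fully in each of its clusters. Akrami et al. (2025) duplicate goods to obtain maximin share guarantees, which do not require equal totals. We know of no earlier bounds on the overlap needed for strong fairness.

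Our proofs draw on coin weighing. A $0/1$ matrix $L$ is **detecting** if $Lx\ne0$ for every nonzero vector $x$ with entries in $\{-1,0,1\}$. Erdős and Rényi (1963) showed that a detecting matrix with $T$ columns needs $(2-o(1))T/\log T$ rows. We use the matching construction.

**Fact 1** (Lindström 1965; Cantor and Mills 1966) *There are detecting matrices with $T$ columns and $(2+o(1))T/\log T$ rows.*

These results do not directly determine $\sigma$. The counting argument produces two sets with equal sums, whereas we need $k$ such sets with little overlap. The construction distinguishes sums exactly, whereas strong fairness tolerates an error in every coordinate. For coin weighing with bounded errors, Li and Wang (2021) give bounds that are tight up to constant factors.

### 2.2 An observation on requiring exactly $s$ memberships

The constraint written by Davidson et al. puts each item in exactly $s$ clusters. The following result explains why we use an upper bound instead.

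**Proposition 1** *For all $1\le s<k$, some data set with three PSVs has no strongly fair $k$-cover in which every item lies in exactly $s$ clusters.*

*Proof* Let $q\ge2$ be the denominator of $s/k$ in lowest terms. Take $n_1,n_2,n_3$ items with profiles $011,101,110$, choosing the $n_j$ so that the numbers $n_js/k$ have fractional parts $1/q$, $1/q$ and $1-1/q$. Suppose the required cover exists.

Let $\delta_j$ be the difference between two clusters in the number of items of the $j$th profile. Fairness gives $|\delta_i+\delta_j|\le1$ for $i\ne j$. Each of $2\delta_j$ and $2(\delta_1+\delta_2+\delta_3)$ is a signed sum of these three quantities. By integrality, $|\delta_j|\le1$ and $|\delta_1+\delta_2+\delta_3|\le1$.

Thus each cluster has $\lfloor n_js/k\rfloor+b_j$ items of profile $j$, for some $b\in\{0,1\}^3$. No coordinate of $b$ is constant over the clusters, since the averages are not integers. The average of $b_1+b_2+b_3$ is $1+1/q$, so this sum takes exactly the values 1 and 2.

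Let $S$ be the set of $j$ for which the unit vector $e_j$ occurs as $b$. Let $S'$ be the set of $j$ for which $(1,1,1)-e_j$ occurs. Both are nonempty, and fairness makes them disjoint, so one is a singleton. If $S=\{j\}$, then $b_j=1$ in every cluster. If $S'=\{j\}$, then $b_j=0$ in every cluster. Both cases are contradictions. □

## 3 An algorithm and proof of the upper bound

Let $h=h(r)$ be the least positive integer with
$$2^h>(19h)^{r/2}. \tag{1}$$
Then $h>r$ and $h=\frac r2(\log r+\log\log r+O(1))$.

A **batch** is a list of $k$ nonempty sets $A_1,\dots,A_k$ with $v(A_1)=\dots=v(A_k)$. Its **load** is the largest number of these sets containing one item. Our algorithm repeatedly finds a batch among the unplaced items and adds $A_i$ to cluster $i$, which keeps the gap at zero.

We first construct a distribution on sets of equal sum that uses no item too often. The proof combines a weighted form of the Erdős–Rényi count with a maximization similar to the one used to find spread families in work on sunflowers (Alweiss et al. 2021).

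**Lemma 1** *Let $U$ be a set of $n\ge h$ items with nonzero profiles. There is a random nonempty set $A\subseteq U$ such that $v(A)$ is constant and $\Pr[t\in A]\le h/n$ for every $t\in U$.*

*Proof* Put $z=h/n\le1$. For $u\in\mathbb Z^r$, define
$$W(u)=\sum_{A\subseteq U:\ v(A)=u}z^{|A|}.$$
Since the profiles are nonzero, $W(0)=1$.

Let $R$ contain each item independently with probability $z/(1+z)$. Then $\Pr[v(R)=u]=W(u)/(1+z)^n$, and each coordinate of $v(R)$ has variance at most $h$. An integer random variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$ (Cover and Thomas 2006). Hence $v(R)$ has entropy at most $\frac r2\log(19h)$, and some value has probability at least $(19h)^{-r/2}$. Since $1+z\ge2^z$ on $[0,1]$, Eq. (1) gives
$$\max_uW(u)\ \ge\ 2^h(19h)^{-r/2}\ >\ 1. \tag{2}$$

Let $u^*$ maximize $W$. By Eq. (2), $u^*\ne0$. Among the sets with $v(A)=u^*$, choose $A$ with probability $z^{|A|}/W(u^*)$. Deleting $t$ maps those sets that contain $t$ injectively to sets of sum $u^*-v(t)$. Therefore
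$$\Pr[t\in A]\le z\,\frac{W(u^*-v(t))}{W(u^*)}\le z. \qquad\square$$

**Lemma 2** *Let $U$ be as in Lemma 1.*

*(a) If $n\ge4kh^2$, then $U$ contains a batch of load 1.*

*(b) Let $0<\eta\le1$ and $\mu\ge kh/n$ satisfy $he^{-\eta^2\mu/3}\le\eta/2$. Then $U$ contains a batch of load at most $\lceil(1+\eta)^2\mu\rceil$.*

*Proof* Let $s$ be the claimed load. Draw $K$ sets independently from the distribution in Lemma 1. Call a drawn set *spoiled* if one of its items lies in at least $s$ of the other drawn sets. Any $k$ unspoiled sets form a batch of load at most $s$. It is therefore enough to show that the expected number of unspoiled sets is at least $k$.

(a) Take $K=2k$. A given set is spoiled with probability at most $n\cdot\frac hn\cdot\frac{2kh}n\le\frac12$, as required.

(b) Take $K=\lceil(1+\eta)k\rceil$, and fix one draw and one item $t$. The number of other draws containing $t$ is independent of the fixed draw. It is binomial with mean at most $(1+\eta)\mu$, so by the Chernoff bound it reaches $s$ with probability at most $e^{-\eta^2\mu/3}$. Summing over $t$, the fixed draw is spoiled with probability at most $he^{-\eta^2\mu/3}\le\eta/2$. Finally, $(1+\eta)(1-\eta/2)\ge1$. □

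For large $r$, the values $\mu=h$ and $\eta=h^{-1/3}$ satisfy $he^{-\eta^2\mu/3}\le\eta/2$. This gives the following algorithm.

**Steps of Algorithm Peel:**

1. Put the items with profile zero into $C_1$.
2. While at least $4kh^2$ items are unplaced, find a batch of load 1 among them and add it to the clusters.
3. If $k<h$, put every unplaced item into every cluster and stop.
4. While at least $k$ items are unplaced, apply Lemma 2(b) to $k$ of them, with $\mu=h$ and $\eta=h^{-1/3}$. Add the resulting batch to the clusters.
5. Put the remaining items into distinct clusters.

**Theorem 1** *(a) For large $r$, every data set with $r$ PSVs has a strongly fair $k$-cover of overlap at most*
$$\left\lceil(1+h^{-1/3})^2h\right\rceil=\left(\tfrac12+o(1)\right)r\log r$$
*in which fewer than $4kh^2$ items lie in more than one cluster. It can be found in expected time $r^{O(r)}\,\mathrm{poly}(|D|,k)$.*

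*(b) For all $r$ and all $k\ge h$, we have $\sigma(r,k)\le\lceil k/2\rceil$.*

*Proof* (a) Each batch places at least one item, so the algorithm terminates. Steps 1–4 keep the gap at zero. Step 5 adds at most one item to each cluster, so the result is strongly fair. No item is used again after it has been placed. The overlap is therefore at most the largest batch load, or at most $k<h$ if the algorithm stops in Step 3. Only items left after Step 2 can receive several memberships.

For the running time, suppose some coordinate of $u$ is at least $6h$. Then
$$W(u)\le\sum_{j\ge6h}\binom njz^j\le\sum_{j\ge6h}(eh/j)^j<1 .$$
Thus $u^*\in\{0,\dots,6h-1\}^r$. Dynamic programming computes $W$ on this box for every prefix of $U$, and tracing back through the table samples $A$. In Lemma 2, the number of unspoiled sets is an integer between $0$ and $K$ with mean at least $k$. It is therefore at least $k$ with probability at least $1/K\ge1/(2k)$. Repeating until success gives the stated time.

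(b) Apply Eq. (2) with $n=h$, so that $z=1$. It shows that any $h$ items with nonzero profiles contain two distinct subsets with equal sums. Deleting their intersection leaves two disjoint nonempty sets with equal sums. Using one $\lceil k/2\rceil$ times and the other $\lfloor k/2\rfloor$ times gives a batch. After Step 1, remove such batches until fewer than $h\le k$ items remain, and then apply Step 5. □

The bound on the number of duplicated items also limits distortion. If $N_x$ items have PSV $x$, every cluster in part (a) contains $N_x/k+O(h^3)$ of them, however large the data set is.

**Staying Close to a Given Clustering.** The same overlap suffices for post-processing. Let $\Pi$ be a partition, and let $x_i\in\mathbb Z^{2^r}$ count the items of each profile in its $i$th cluster. Let $\mathcal K$ be the cone of lists $(y_1,\dots,y_k)$ of nonnegative real count vectors that all have the same PSV totals. The fractional number of moves needed for exact balance is
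$$\mathrm{LP}(\Pi)=\min\Big\{\sum_i\|(x_i-y_i)^+\|_1:\ y\in\mathcal K,\ \sum_iy_i=\sum_ix_i\Big\}.$$

**Proposition 2** *There is a function $f$ such that, for every $\Pi$, some strongly fair cover of overlap at most $\sigma(r,k)$ changes the memberships of at most $\mathrm{LP}(\Pi)+f(r,k)$ items.*

*Proof* The cone $\mathcal K$ is rational and polyhedral, and depends only on $r$ and $k$. Fix a finite set of integer generators, and let $f(r,k)$ be the sum of their $\ell_1$ norms. Write an optimal $y$ as a nonnegative combination of the generators and round the coefficients down. This gives an integer point $y'\in\mathcal K$ with $y'\le y$ and $\|y-y'\|_1\le f(r,k)$.

Fill the clusters disjointly according to $y'$, first letting each retain as many of its own items as possible. Their PSV totals are equal, and at most $\mathrm{LP}(\Pi)+f(r,k)$ items are not retained. Now add a strongly fair cover of the unplaced items with overlap at most $\sigma(r,k)$. □

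## 4 A matching lower bound

We now construct data sets in which strong fairness forces some item into every cluster. The main difficulty is the permitted difference of one in each PSV. We add a special item that makes this difference one-sided, and then eliminate it using detecting matrices with equal column sums.

**Lemma 3** *There are detecting matrices with $T$ columns and $q(T)=(2+o(1))T/\log T$ rows in which all columns have the same positive number of ones.*

*Proof* Take a matrix from Fact 1, with $q_0$ rows. Complement each row independently with probability $1/2$, and append a row of ones. The original rows lie in the new row space, so the matrix is still detecting. By Hoeffding's inequality, with positive probability every column sum is within $a=\sqrt{q_0\ln(2T)}$ of $1+q_0/2$. Appending $\lceil2a\rceil=o(q_0)$ further rows lets us equalize the column sums. □

**Theorem 2** *There is a function $T(r)=(\frac12-o(1))\,r\log r$ such that $\sigma(r,k)=k$ for all $2\le k\le T(r)$.*

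*Proof* Let $B$ and $c$ be positive integers, to be chosen later. For $0\le j\le c$, let $L_j$ be a matrix from Lemma 3 whose columns are indexed by the binary strings of length $j$. We take $L_0=(1)$. The data set is as follows.

1. The *ordinary* items are the $T=B2^c$ strings $(b_c,b_{c-1},\dots,b_0)$ with $b_c\in[B]$ and all other digits binary.
2. For each position $j$ and each possible digit $b$ at that position, there is a block of $q(2^j)$ PSVs. On this block, an ordinary item with $b_j=b$ has the column of $L_j$ indexed by $(b_{j-1},\dots,b_0)$. The other ordinary items have zeros.
3. A further *size* PSV is held by all ordinary items.
4. One additional item, the *anchor*, has every PSV except the size PSV.

Consider a strongly fair cover. Let $C$ be a cluster containing the anchor and $C'$ a cluster not containing it. We claim that they differ in at most one ordinary item.

Let $x=\mathbf 1_{C'}-\mathbf 1_C$, restricted to the ordinary items, and let $y=\sum_tx_tv(t)$. In each block coordinate $a$, the difference $v(C')-v(C)$ equals $y_a-1$. Fairness therefore gives
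$$y_a\ge0\ \text{ for every block coordinate }a,\qquad\sum_tx_t\le1. \tag{3}$$

We show for $j=c,c-1,\dots,0$ that all items in the support of $x$ have the same digit $b_j$. Assume that they agree at all higher positions, which is vacuous for $j=c$. The support items with $b_j=b$ are then determined by their last $j$ digits. Their entries in $x$ thus form a $\{-1,0,1\}$ vector $x^b$ indexed by the columns of $L_j$, and $y$ equals $L_jx^b$ on block $(j,b)$.

By Eq. (3), $L_jx^b\ge0$. Let $s_b$ be the sum of the entries of $x^b$, and let $w>0$ be the common column sum of $L_j$. The entries of $L_jx^b$ sum to $ws_b$, so $s_b\ge0$. Also $\sum_bs_b\le1$, so $s_b=0$ for all but at most one $b$. When $s_b=0$, the nonnegative vector $L_jx^b$ has sum zero and hence vanishes. Since $L_j$ is detecting, $x^b=0$. This completes the induction and proves the claim.

Now let $k\le T$. If the anchor lies in every cluster, the overlap is $k$. Otherwise, take a spanning tree of the complete bipartite graph between the clusters with the anchor and those without it. Across each of its $k-1$ edges, at most one ordinary item changes membership. Since $T>k-1$, some ordinary item changes across no edge. It lies in at least one cluster, and so it lies in all $k$.

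It remains to choose the parameters. The number of PSVs is
$$1+Bq(2^c)+2\sum_{j<c}q(2^j)=(B+O(1))\,q(2^c).$$
Take $c=\lfloor\log r\rfloor$, so that $q(2^c)=(2+o(1))2^c/\log r=o(r)$. We can then take $B=(1-o(1))r/q(2^c)$ while using at most $r$ PSVs. This gives $T=(\frac12-o(1))r\log r$ and completes the proof of Theorem 2. □

**Corollary 1** $\max_k\sigma(r,k)=(\frac12+o(1))\,r\log r$.

Theorems 1(b) and 2 also give a sharp transition in the number of clusters. Up to $k=(\frac12-o(1))r\log r$, someone may have to join every cluster. From $k=(\frac12+o(1))r\log r$ on, nobody needs to join more than $\lceil k/2\rceil$. In particular, for large $r$, the function $\sigma(r,k)$ is not monotone in $k$.

## 5 Trading overlap against fairness

Theorem 2 concerns small $k$ and gap 1. We now consider every $k$ and larger gaps, using two lemmas proved in Appendix A. The first bounds the gap caused by leftover items.

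**Lemma 4** *Let $m$ be a positive integer. Any set of at most $km$ items has a partition into $k$ clusters with gap at most $\min\{m,\,7\sqrt{m\ln(4r)}\}$.*

The second provides an error-tolerant detecting matrix. It is similar to the random matrices of Li and Wang (2021), but applies to integer vectors, which lets us use repeated profiles.

**Lemma 5** *Fix $0<\varepsilon<1/2$. Let $r$ be sufficiently large, let $1\le d\le r^{1/2-\varepsilon}$ be an integer, and put*
$$T=\lfloor\tfrac\varepsilon8r\log r\rfloor,\qquad g=\min\{d,\lfloor\tfrac\varepsilon8\log r\rfloor\},\qquad w=52d^2/g .$$
*There is an $(r-1)\times T$ binary matrix $M$ such that $\|Mx\|_\infty>d$ for every $x\in\mathbb Z^T$ with $w\le\|x\|_1\le T$.*

**Theorem 3** *Fix $0<\varepsilon<1/2$. For sufficiently large $r$, all $k\ge2$ and all integers $1\le d\le r^{1/2-\varepsilon}$,*
$$\sigma(r,k,d)=\Theta\!\left(\min\left\{k,\ \frac{r\log r}{d},\ \frac{r\log^2r}{d^2}\right\}\right),$$
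*where the constants depend only on $\varepsilon$.*

*Proof* Put $m=\max\{d,\lfloor d^2/(49\ln(4r))\rfloor\}$. The claimed order is $\min\{k,h/m\}$.

We first prove the upper bound. Recall that $\sigma\le k$, which suffices if $km<h$. Otherwise, put the items with profile zero into $C_1$. While at least $km$ items are unplaced, apply Lemma 2(b) to $km$ of them, with $\eta=1$ and $\mu=h/m$. Its hypothesis holds for large $r$, because $m\le d^2$ gives $\mu\ge r^{2\varepsilon}$. Each batch has load at most $\lceil4h/m\rceil$. Lemma 4 then partitions the remaining items with gap at most $d$.

For the lower bound, take $M$, $T$ and $w$ from Lemma 5, and note that $T/w=\Theta(h/m)$. Form $T$ item types from the columns of $M$ by appending a size PSV equal to 1. In a cover of gap at most $d$, if the type counts of two clusters differ by at most $T$ in $\ell_1$ norm, then they differ by less than $w$. There are two cases.

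**Case 1: $kw\le T$.** Take one item of each type. Every cluster differs from $C_1$ in fewer than $w$ items. Since $(k-1)w<T$, some item has the same membership in all clusters. It therefore lies in all of them, and $\sigma(r,k,d)=k$.

**Case 2: $kw>T$.** Take $\lceil2kw/T\rceil$ items of each type, for a total of at most $3kw$. Suppose the overlap is at most $T/(12w)$. The smallest cluster, say $C_1$, then has at most $T/4$ items. By the size PSV, every cluster has at most $T/4+d\le3T/4$ items. Its type counts thus differ from those of $C_1$ by at most $T$, and hence by less than $w$.

At least $3T/4$ types are absent from $C_1$, and they account for at least $3kw/2$ items. Each cluster contains fewer than $w$ of these items, so they are not all covered. This contradiction gives $\sigma(r,k,d)>T/(12w)$. □

## 6 Computational intractability of achieving a small gap with bounded overlap

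Algorithm Peel is polynomial for fixed $r$, but exponential in $r$. We now give evidence that no polynomial time algorithm comes close to its guarantees. The reason is that, unless some item lies in every cluster, the differences between clusters must involve every item. On suitable data sets, these differences reveal a solution to the following problem.

**Equal Sums (ES)**

*Instance:* A binary matrix $L$ with $q$ rows and $T$ columns.

*Requirement:* Find a nonzero $x\in\{-1,0,1\}^T$ with $Lx=0$.

We relate ES to the shortest independent vectors problem (SIVP). Given a lattice of dimension $N$, SIVP asks for $N$ linearly independent lattice vectors whose maximum length is as small as possible. Its hardness within every polynomial factor is a standard assumption in cryptography.

**Fact 2** (Ajtai 1996; Micciancio and Regev 2007; in this form, Gentry et al. 2008) *Let $T$, $\beta$ and a prime $p$ be polynomially bounded in $N$, with $p\ge\beta\cdot\omega(\sqrt{N\log N})$. Suppose a polynomial time algorithm, given a uniformly random $A\in\mathbb Z_p^{N\times T}$, finds with non-negligible probability a nonzero integer vector $x$ with $Ax\equiv0\pmod p$ and $\|x\|_2\le\beta$. Then SIVP can be approximated within $\beta\cdot\tilde O(\sqrt N)$ on every lattice in randomized polynomial time.*

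Vafa and Vaikuntanathan (2025) used lattice problems to establish a related computational barrier for balancing random vectors with two signs. Our reduction uses the device, found in Li and Wang (2021), of combining a matrix with a Hadamard matrix to make it tolerate errors.

**Theorem 4** *Fix $0<\varepsilon<1/2$ and $\gamma>0$. Suppose an algorithm running in time polynomial in $|D|$, $r$ and $k$ returns, on every input with $r$ sufficiently large, a $k$-cover of gap at most $r^{1/2-\varepsilon}$ and overlap at most $r^\gamma$. Then SIVP can be approximated within a polynomial factor in randomized polynomial time.*

*Proof* We first solve ES in polynomial time when $q$ is large and $T\ge q^\kappa$, for a constant $\kappa$.

Let $c=\lfloor\gamma/\varepsilon\rfloor+1$. Let $B$ be the least power of two for which $r=2cqB$ satisfies $r^\varepsilon\ge8cq^2$. Then $B^c\le q^\kappa$ for an integer $\kappa$ depending only on $\varepsilon$ and $\gamma$. Let $H$ be the Sylvester Hadamard matrix of order $B$, so its entries are $\pm1$ and $H^{\mathsf T}H=BI$. The reduction is as follows.

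1. Keep $B^c$ columns of $L$ and index them by the strings $t\in[B]^c$. These strings are the items.
2. For each $j\in[c]$, $a\in[B]$, $\rho\in[q]$ and $\xi\in\{-1,1\}$, create a PSV. Item $t$ has it exactly when $L_{\rho,t}=1$ and $H_{a,t_j}=\xi$. There are $r$ PSVs in all.
3. Run the algorithm with $k=\lfloor r^\gamma\rfloor+1$.

Put $d=r^{1/2-\varepsilon}$. For $2\le i\le k$, let $x^i=\mathbf 1_{C_i}-\mathbf 1_{C_1}$. Let $x^{i,j,b}$ agree with $x^i$ on the items with $t_j=b$, and be zero elsewhere. We claim that one of these polynomially many vectors solves ES. Suppose none does.

Fix $i$, $j$ and $\rho$, and define $y\in\mathbb Z^B$ by $y_b=(Lx^{i,j,b})_\rho$. The entry $(Hy)_a$ is the difference between coordinates $(j,a,\rho,1)$ and $(j,a,\rho,-1)$ of $v(C_i)-v(C_1)$. Hence $|(Hy)_a|\le2d$, and
$$\|y\|_2^2=\|Hy\|_2^2/B\le4d^2 .$$
So $y$ has at most $4d^2$ nonzero entries. Taking all $q$ rows into account, at most $4qd^2$ values of $b$ have $Lx^{i,j,b}\ne0$. By our supposition, $x^{i,j,b}=0$ for all other $b$.

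Thus each digit takes at most $4qd^2$ values on the support of $x^i$, and this support has at most $(4qd^2)^c$ items. The overlap is less than $k$, so every item lies in the support of some $x^i$. Consequently $B^c\le r^\gamma(4qd^2)^c$. However,
$$\left(\frac{B}{4qd^2}\right)^c=\left(\frac{r^{2\varepsilon}}{8cq^2}\right)^c\ge r^{c\varepsilon}>r^\gamma ,$$
a contradiction. This proves the claim.

Now take $T=N^{2\kappa}$, $\beta=\sqrt T$, and a prime $p$ between $N\beta$ and $2N\beta$. Given $A\in\mathbb Z_p^{N\times T}$, write each entry as a column of binary digits. This produces a binary matrix $L$ with $q=N\lceil\log p\rceil$ rows. For large $N$ we have $q\le N^2$, so $T\ge q^\kappa$. A solution $x$ of ES satisfies $Ax\equiv0\pmod p$ and $\|x\|_2\le\beta$, and Fact 2 applies. □

## 7 Discussion, conclusions and future work

Bounded overlap always restores strong fairness, provided that different individuals may have different numbers of memberships. The worst-case requirement is $(\frac12+o(1))r\log r$, which is asymptotically the largest number of coins that can be classified with $r$ nonadaptive weighings. Permitting gap $d$ reduces this requirement by a factor of order $\max\{d,d^2/\log r\}$.

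Computation is more restrictive. If SIVP is hard, polynomial overlap cannot improve the exponent in the gap $O(\sqrt r)$ that efficient algorithms already achieve with partitions. All of these are worst-case statements, and we have not measured how much overlap real data sets need.

**Future Work:** Theorem 3 does not cover gaps of the form $r^{1/2-o(1)}$. It also leaves open the leading constant of $\sigma(r,k)$ when $k$ is much larger than $r\log r$. Our lower bounds use individuals who belong to many protected groups. It would be useful to know whether, when each individual belongs to at most $\Delta$ groups, the required overlap is bounded by a function of $\Delta$ alone.

## A Additional material for Sect. 5

### A.1 Proof of Lemma 4

We use recursive splitting, following Doerr and Srivastav (2003). Add items with profile zero until there are exactly $km$. Each cluster will receive $m$ items, so the gap is at most $m$.

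A set $S$ intended for $j$ clusters has $jm$ items. Call $v(S)/j$ its *mean*. If $j\ge2$, put $j'=\lfloor j/2\rfloor$ and choose a uniformly random subset $S'$ of size $j'm$. By Hoeffding's (1963) inequality for sampling without replacement, each coordinate of $v(S')$ deviates from its expectation by more than $\sqrt{j'm\ln(4r)/2}$ with probability at most $1/(2r)$. Fix a choice for which no coordinate does. The means of $S'$ and $S\setminus S'$ then differ from that of $S$ by at most $\sqrt{m\ln(4r)/(2j')}$ in each coordinate. Recurse on both sets.

The $i$th ancestor of a final cluster has $j\ge2^{i-1}+1$, and hence $2j'\ge2^{i-1}$. Each final count therefore differs from the overall mean by at most
$$\sqrt{m\ln(4r)}\sum_{i\ge1}2^{-(i-1)/2}<3.5\sqrt{m\ln(4r)} .$$
The gap is at most twice this quantity. □

### A.2 Proof of Lemma 5

Choose the entries of $M$ independently and uniformly, and let $\rho$ denote one row. We show that the expected number of vectors $x$ violating the conclusion tends to zero.

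**Case 1: $x$ has at least $r^{1-\varepsilon}$ nonzero entries.** If $x$ has $j$ nonzero entries, the Littlewood–Offord bound of Erdős (1945) says that $\rho\cdot x$ takes any given value with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le j^{-1/2}$. Hence
$$\Pr[|\rho\cdot x|\le d]\le(2d+1)\,r^{-(1-\varepsilon)/2}\le3r^{-\varepsilon/2}.$$
There are at most $2^T\binom{2T}T\le8^T\le r^{3\varepsilon r/8}$ integer vectors with $\|x\|_1\le T$. The expected number of violations in this case is at most $r^{3\varepsilon r/8}(3r^{-\varepsilon/2})^{r-1}=o(1)$.

**Case 2: $x$ has fewer than $r^{1-\varepsilon}$ nonzero entries.** Replacing $x$ by $-x$ if necessary, assume $\sum_tx_t\ge0$. Then $2\rho\cdot x\ge S$, where $S=\sum_t(2\rho_t-1)x_t$ is a sum with independent uniform signs. We find a set of terms of $S$ whose sum exceeds $2d$ with probability at least $2^{-4g}$. Put $a=25d^2/g^2$, and call an entry *large* if $|x_t|>a$.

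*Case 2.1: The absolute values of the large entries sum to more than $2d$.* Since $ga\ge25d$, at most $g$ of them already have this property. Their terms are all positive with probability at least $2^{-g}$.

*Case 2.2: They sum to at most $2d$.* The other entries then have total absolute value at least $w-2d\ge2ga$. From them, greedily form $g$ disjoint groups, each with total absolute value between $a$ and $2a$. Let $Y$ be the signed sum of one group. Since the entries are integers, $\mathbb EY^2\ge a$. Also $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality and symmetry give
$$\Pr[Y\ge\sqrt a/2]\ge3/32>2^{-4}.$$
With probability at least $2^{-4g}$, the groups together contribute at least $g\sqrt a/2=5d/2$.

In both subcases, the remaining terms of $S$ independently have a nonnegative sum with probability at least $1/2$. Therefore
$$\Pr[|\rho\cdot x|>d]\ge2^{-4g-1}\ge\tfrac12r^{-\varepsilon/2}.$$
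A fixed $x$ is thus a violation with probability at most $\exp(-\frac12(r-1)r^{-\varepsilon/2})$. Case 2 contains at most $(2T^2+1)^{r^{1-\varepsilon}}=\exp(O(r^{1-\varepsilon}\log r))$ vectors, so the expected number of violations is again $o(1)$. □
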